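\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\done}{\hfill$\square$}

\title{\Large\bf A Model-Free Nagumo Theorem for Exactly Safe Extremum Seeking Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents one explicit extremum seeking controller, with two states and bounded inputs, that keeps an unknown safe set forward invariant if and only if some controller with full knowledge of the plant can do so. The equivalence holds for every locally Lipschitz plant of linear growth, possibly nonaffine and subject to bounded disturbances, and for any finite number of smooth transversal constraints. The controller reads only the values of the cost and the constraints, and it needs no tuning. The proof replaces averaging by a phase-locking argument. If the inputs can also overcome the drift and the disturbance, and the barrier weight decays, then every bounded trajectory converges to the set of Karush--Kuhn--Tucker points. With such authority in all directions and a bounded connected safe set, random restarts give almost sure global convergence to an interior minimizer that is the only critical point of the cost. All results assume exact, delay-free measurements, and the dither rate grows without bound as the safety margin or the barrier weight tends to zero.
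\end{abstract}

\section{Introduction}
Extremum Seeking Control (ESC) optimizes a plant from measurements of its cost, without a model~\cite{krstic}. In many applications the constraints are no better known than the cost, and they must hold throughout the search. When a model is available, the limits of safe control are classical. A boundary condition going back to Nagumo~\cite{nagumo} decides whether a set can be kept invariant, with or without disturbances~\cite{aubin,krasovskii,cardaliaguet}, and Control Barrier Functions (CBFs) turn conditions of this type into feedback laws~\cite{ames}. This paper asks how much of this ability is lost when only the values of the constraints can be measured.

Existing designs give up part of it. Safety-filtered ESC~\cite{williams25,williamsmulti} makes constraint violations small by tuning. References~\cite{guay} and~\cite{labar} add a barrier to the cost. Our starting point is the work of Wang, McNamee, and Nili Ahmadabadi~\cite{wang}, who use the repulsion of a Logarithmic Barrier Function (LBF) to prove strict safety for one possibly nonconcave constraint. Their plant is a static map with a quadratic cost, and their convergence result is local and practical. The admissible dither amplitude and rate depend on the unknown functions and on the initial conditions, so a user cannot tell whether a given tuning is safe. They also point out that a CBF design must be redone for each platform.

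For unknown dynamic plants, the available guarantees rely on structure. Reference~\cite{ray} assumes that the singular vectors of the input matrix are known, and~\cite{lanza} assumes a positive definite input gain. Reference~\cite{mesbah} needs known Lipschitz bounds, and enough data or prior information to certify a robust barrier condition. These three works treat control-affine plants with a known barrier function. Reference~\cite{lu} allows an unknown control direction in strict-feedback systems, with a small residual violation.

We show that, for smooth transversal constraints and exact measurements, nothing is lost. For every locally Lipschitz plant of linear growth, a single bounded ESC law is safe from all safe initial states whenever any controller is (Theorem~\ref{thm:safety}). This includes plants with no spare control authority at the boundary, and corners where several constraints meet. To our knowledge, no earlier model-free design attains this necessary and sufficient condition. Under an additional authority condition, the bounded trajectories of the same law converge to the Karush--Kuhn--Tucker (KKT) set as the barrier weight decays (Theorem~\ref{thm:kkt}). With authority in all directions, random restarts then solve the quadratic problem of~\cite{wang} globally and almost surely on bounded connected safe sets (Theorem~\ref{thm:global}).

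Several ingredients are borrowed. Placing the measurement in the phase of a sinusoid comes from bounded ESC~\cite{scheinker}. The fact that such a phase locks when a prescribed rate of improvement is feasible underlies sliding-mode ESC~\cite{drakunov,aminde}. Approximating the best instantaneous input of an unknown plant is the aim of myopic control~\cite{ornik}, and log-sum-exp is a standard way to merge constraints~\cite{molnar}. The new step is to let a washout filter set the demanded rate. The demand rises while the phase is locked and falls when the phase slips, much as in Prandtl's model of dry friction~\cite{prandtl}. It therefore keeps up with the best rate that the plant can guarantee, with an error that vanishes faster than the safety margin.

\section{Problem Statement}
\label{sec:problem}
We consider the plant
\begin{equation}
\label{eq:plant}
\dot x=f(x,u,d),\qquad x(0)=x_0\in\R^n,
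\end{equation}
with input $u\in U=[-1,1]^m$ and a measurable disturbance $d$ taking values in a nonempty compact set $D$. Since $f$ need not be affine in $u$, this covers any input set that is a Lipschitz image of a cube. The goal is to minimize a cost $J(x)$ while remaining in the safe set
\[
\cS=\{x\mid h_i(x)>0,\ i=1,\dots,p\}.
\]
The controller measures $J(x(t))$ and $h_i(x(t))$ exactly and without delay. It does not measure $x$, and it does not know $n$, $f$, $D$, $J$, or $h_i$. We take $J\ge1$, which can be arranged by replacing the measurement $J$ with $1+e^J$. For safety alone, one may take $J\equiv1$.

The modified cost function is
\begin{equation}
\label{eq:cost}
\hat J=J+\mu(t)B,\qquad B=\log\sum_{i=1}^pe^{1/h_i},
\end{equation}
where $\mu(t)=\mu_0e^{-\sigma t}$ with $\mu_0\in(0,1]$ and $\sigma\ge0$. The controller is driven by the scalar $y=\mu/\hat J$. Since $1/y=J/\mu+B$ and $0\le B-\max_i(1/h_i)\le\log p$, we have on $\cS$
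\begin{equation}
\label{eq:ybound}
0<y<\min\{\mu,h_1,\dots,h_p\}.
\end{equation}
The dither $s:\R\to U$ has the elements $s_j(\phi)=\sin(2\pi\omega_j\phi)$, where $\omega_j=2^{(j-1)/m}$. The proposed ESC is
\begin{subequations}
\label{eq:esc}
\begin{align}
\dot z&=v:=\frac{y-z}{y^7}, & \dot\tau&=\frac1{y^{4m+5}},\label{eq:filter}\\
u&=s(\phi), & \phi&=\tau-\frac v{y^{4m}},\label{eq:input}
\end{align}
\end{subequations}
with $z(0)=y(0)$ and $\tau(0)=0$. Thus $\tau$ is the dither clock, and the washout signal $v$ modulates the phase. We make the following assumptions.

\begin{asmp}[Plant]
\label{as:plant}
The map $f$ is continuous, is locally Lipschitz in $(x,u)$ uniformly in $d$, and satisfies $\|f(x,u,d)\|\le c_f(1+\|x\|)$ for some unknown $c_f$.
\end{asmp}

\begin{asmp}[Cost and Constraints]
\label{as:h}
The functions $J$ and $h_i$ have locally Lipschitz gradients, and $\cS$ is nonempty. The constraints are transversal: wherever $\min_ih_i(x)=0$, the vectors $\nabla h_i(x)$ with $h_i(x)=0$ are linearly independent.
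\end{asmp}

Transversality implies $\partial\cS=\{x\mid\min_ih_i(x)=0\}$. No convexity is assumed. We compare~\eqref{eq:esc} with the following class of controllers.

\begin{defn}
\label{def:strategy}
A \emph{full-information strategy} maps each disturbance signal $d$ to a right-continuous input signal $u$, in such a way that $d=d'$ almost everywhere (a.e.) on $[0,t)$ implies $u=u'$ on $[0,t]$. It may be designed with complete knowledge of $f$, $D$, $J$, the $h_i$, and $x_0$.
\end{defn}

This class contains sampled-data state feedback and locally Lipschitz dynamic state feedback. The best speed that an input can guarantee in a direction $\zeta$ is
\begin{equation}
\cH(x,\zeta)=\max_{u\in U}\,\min_{d\in D}\ \zeta\cdot f(x,u,d).
\end{equation}

\begin{thm}[Model-Free Nagumo Theorem]
\label{thm:safety}
Let Assumptions~\ref{as:plant} and~\ref{as:h} hold, and fix any $\mu_0\in(0,1]$ and $\sigma\ge0$. The following statements are equivalent.
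\begin{enumerate}
\item[(i)] For every $x_0\in\cS$, some full-information strategy keeps $x(t)\in\cS$ for all $t\ge0$ and all disturbances.
\item[(ii)] For every $x\in\partial\cS$ and all $\lambda_i\ge0$ with $\lambda_ih_i(x)=0$,
\begin{equation}
\label{eq:nagumo}
\cH\Big(x,\sum_i\lambda_i\nabla h_i(x)\Big)\ge0.
\end{equation}
\item[(iii)] For every $x_0\in\cS$ and every disturbance, the solution of \eqref{eq:plant}, \eqref{eq:esc} exists and satisfies $x(t)\in\cS$ for all $t\ge0$.
\end{enumerate}
When they hold, the following are also true.
\begin{enumerate}
\item[(a)] For any $\varepsilon>0$, no solution reaches $\partial\cS$ even if \eqref{eq:input} is replaced by an arbitrary measurable input in $U$ whenever $\min_ih_i>\varepsilon$.
\item[(b)] If $\cS$ is bounded, $\sigma=0$, and \eqref{eq:nagumo} is strict for $\lambda\ne0$, then there is an $\underline h>0$, independent of $x_0$ and $d$, such that $\min_ih_i(x(t))>y(t)\ge\underline h$ for all $t\ge2$.
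\end{enumerate}
\end{thm}

The equivalence of (i) and (ii) is of the classical type~\cite{krasovskii,cardaliaguet}. The contribution is that they imply (iii). By (a), the controller can guard any nominal design without altering it away from the boundary. In case (b), all of its gains remain bounded. The proof is given in Section~\ref{sec:safety}. It uses one property of the dither, a standard filling-time estimate (cf.~\cite{dumas}) that is proved in the Appendix.

\begin{lem}
\label{lem:dither}
There is a constant $c_m$ such that, for all $u^*\in U$ and $\delta\in(0,1]$, every open interval of length $c_m\delta^{1-2m}$ contains a $\phi$ with $\|s(\phi)-u^*\|<\delta$.
\end{lem}

A plant that can be kept safe may still be unable to reduce its cost. For convergence we therefore assume more.

\begin{asmp}[Control Authority]
\label{as:auth}
There is an unknown $\nu>0$ such that $\cH(x,\zeta)\ge\nu\|\zeta\|$ for all $x\in\overline\cS$ and all nonnegative combinations $\zeta$ of $-\nabla J(x),\nabla h_1(x),\dots,\nabla h_p(x)$.
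\end{asmp}

The inequality holds for every $\zeta\in\R^n$ in the case of a static map, $\dot x=u$. The same is true of $\dot x=G(x)u+g(x,d)$ when $G$ is square with smallest singular value at least $\|g\|+\nu$, and of a constant-speed vehicle $\dot x=(\cos\pi u,\sin\pi u)+d$ in a wind with $\|d\|\le1-\nu$. A point $x\in\overline\cS$ is a KKT point if $\nabla J(x)=\sum_i\lambda_i\nabla h_i(x)$ for some $\lambda_i\ge0$ with $\lambda_ih_i(x)=0$.

\begin{thm}[Exact Convergence]
\label{thm:kkt}
Let Assumptions~\ref{as:plant}--\ref{as:auth} hold, and let $\mu_0\in(0,1]$ and $\sigma>0$. For every $x_0\in\cS$ and every disturbance, the solution of \eqref{eq:plant}, \eqref{eq:esc} stays in $\cS$. If $x(\cdot)$ is bounded, all of its limit points are KKT points. If $\cS$ has finite diameter $R$, $J$ is convex, and the $h_i$ are concave, then
\[
J(x(t))-\min_{\overline\cS}J=\mathcal O(e^{-\kappa t})\quad\text{for all }\kappa<\min\Big\{\frac\nu{2R},\frac\sigma2\Big\}.
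\]
\end{thm}

Obstacles can create KKT points that are not optimal. To escape them we use random restarts, a standard device in global optimization~\cite{solis}. Round $k=1,2,\dots$ consists of three steps.
\begin{enumerate}
\item Run \eqref{eq:esc} with $(\mu_0,\sigma)=(1,0)$ for two time units.
\item Draw an integer $N\ge1$ with probability $2^{-N}$. Apply $N^2$ independent inputs, uniform on $U$, for time $1/N$ each.
\item Run \eqref{eq:esc} with $(\mu_0,\sigma)=(1/k,1)$ indefinitely.
\end{enumerate}
As soon as $\min_ih_i\le1/k$ during step 2 or 3, round $k+1$ begins. Each use of \eqref{eq:esc} resets its time and its states.

\begin{thm}[Global Source Seeking]
\label{thm:global}
Let Assumptions~\ref{as:plant} and~\ref{as:h} hold, and let the inequality in Assumption~\ref{as:auth} hold for all $\zeta\in\R^n$. Suppose that $\cS$ is bounded and connected, and that $J$ has exactly one critical point $x^*$ in $\cS$, which is a strict local minimizer. Let $x_0\in\cS$, and let the disturbance not anticipate the random draws. Then the scheme above always keeps $x(t)\in\cS$, the expected number of rounds is finite, and $x(t)\to x^*$ almost surely.
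\end{thm}

Theorems~\ref{thm:kkt} and~\ref{thm:global} are proved in Section~\ref{sec:convergence}.

\section{Exact Safety Analysis}
\label{sec:safety}
This section proves Theorem~\ref{thm:safety}. The difficulty is that \eqref{eq:nagumo} may hold with equality, so a fixed approximation error, however small, can carry the state across the boundary. The argument has three parts: 1) bound the controller signals; 2) show that $z$ grows at the best guaranteed rate of $y$, up to $\mathcal O(y^2)$; and 3) show that \eqref{eq:nagumo} bounds this rate below by $-\mathcal O(y)$.

The closed loop is locally Lipschitz on $\cS\times\R^2$, so it has a unique maximal solution there. We fix a closed ball $\cK$ and consider a solution for as long as $x\in\cS\cap\cK$. The constants $C$, $L$, and $V$ may depend on the problem data, $\sigma$, and $\cK$. They do not depend on $x_0$, the signal $d$, $t$, or $\mu_0$. The value of $C$ may change from line to line.

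\subsection{Bounds on the Controller Signals}
Let $w_i=e^{1/h_i}/\sum_je^{1/h_j}$. Differentiating $y=1/(J/\mu+B)$ gives $\dot y=b+\zeta\cdot f(x,u,d)$ a.e., where
\begin{subequations}
\label{eq:coeff}
\begin{align}
b&=-\sigma a_0J,& \zeta&=-a_0\nabla J+\sum_{i=1}^pa_i\nabla h_i,\\
a_0&=y^2/\mu=y/\hat J,& a_i&=w_i\,(y/h_i)^2.
\end{align}
\end{subequations}
By \eqref{eq:ybound},
\begin{equation}
\label{eq:abound}
0<a_0\le y,\qquad|b|\le\sigma y,\qquad0<a_i\le w_i.
\end{equation}
The best rate of $y$ that could be guaranteed with a model is
\begin{equation}
M(t)=b(t)+\cH(x(t),\zeta(t)).
\end{equation}

\begin{lem}
\label{lem:bounds}
For any measurable input in $U$, the solution of \eqref{eq:plant}, \eqref{eq:filter} satisfies $|\dot y|\le L$ and $|\dot b|+\|\dot\zeta\|\le Cy^{-2}$ a.e., as well as $|M|\le L$, $|v|\le V$, and $0<z\le(1+V)y$.
\end{lem}

\emph{Proof:} By \eqref{eq:abound}, $b$ and $\zeta$ are bounded, which bounds $\dot y$ and $M$. Along the solution, $J$, $h_i$, and their gradients are Lipschitz in $t$. From \eqref{eq:ybound} we obtain
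\begin{align*}
|\dot a_0|&=|2y\dot y+\sigma y^2|/\mu\le C,\qquad\Big|\frac d{dt}\frac y{h_i}\Big|\le\frac Cy,\\
|\dot w_i|&=w_i\Big|\sum_jw_j\frac{\dot h_j}{h_j^2}-\frac{\dot h_i}{h_i^2}\Big|\le\frac C{y^2}.
\end{align*}
The bound on $\dot b$ and $\dot\zeta$ follows.

The state $z$ is a weighted average of past values of $y\in(0,1)$. Hence $z\in(0,1)$ and $|v|\le y^{-7}$. Differentiating $y-z=y^7v$ gives
\[
y^7\dot v=\dot y-(1+7y^6\dot y)v.
\]
Choose $y_1>0$ with $7Ly_1^6\le1/2$, and let $V=\max\{y_1^{-7},2L\}$. If $|v|>V$, then $y<y_1$, and so $y^7\frac d{dt}|v|\le L-|v|/2<0$. Since $v(0)=0$, we conclude that $|v|\le V$. Finally, $z=y-y^7v\le(1+V)y$. \done

\subsection{Attaining the Model-Based Rate}
The next lemma takes the place of averaging theory.

\begin{lem}
\label{lem:rate}
Let $t_1\ge y(t_1)^4$, and let \eqref{eq:input} be applied on $W=[t_1-y(t_1)^4,\,t_1]$. Then
\begin{equation}
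\label{eq:rate}
\dot z(t_1)=v(t_1)\ge M(t_1)-Cy(t_1)^2.
\end{equation}
\end{lem}

\emph{Proof:} Write $\eta=y(t_1)$. Since $v$ and $M$ are bounded, it suffices to consider $\eta$ below a small constant. On $W$ we have $|y/\eta-1|\le L\eta^3$. By Lemma~\ref{lem:bounds}, each of $x$, $b$, and $\zeta$ varies by at most $C\eta^{-2}\eta^4=C\eta^2$ on $W$.

Let $u^*$ attain the maximum in $\cH(x(t_1),\zeta(t_1))$. Call a phase $\phi$ \emph{good} if $\|s(\phi)-u^*\|<\eta^2$. For a.e.\ $t\in W$ at which $\phi(t)$ is good,
\begin{align}
\dot y(t)&\ge b(t_1)+\zeta(t_1)\cdot f(x(t_1),u^*,d(t))-C_1\eta^2\notag\\
&\ge M(t_1)-C_1\eta^2,\label{eq:good}
\end{align}
where $C_1$ is a constant of the same kind as $C$. Differentiating $\phi=\tau-(y-z)y^{-4m-7}$ gives
\begin{equation}
\label{eq:phase}
y^{4m+7}\dot\phi=v-\dot y+y^2+(4m+7)y^6v\dot y.
\end{equation}
For small $\eta$, the last two terms sum to less than $2\eta^2$ on $W$. Set $M'=M(t_1)-(C_1+2)\eta^2$. By \eqref{eq:good} and \eqref{eq:phase}, a.e.\ on $W$,
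\begin{equation}
\label{eq:ratchet}
v\le M'\ \text{ and }\ \phi\text{ is good}\quad\Longrightarrow\quad\dot\phi<0.
\end{equation}

If $v(t_1)\ge M'$, we are done. Otherwise, let $t_2$ be the earliest time in $W$ such that $v\le M'$ on $[t_2,t_1]$, and let $\ell=c_m\eta^{2-4m}$. The good phases form an open set. By Lemma~\ref{lem:dither}, $(\phi(t_2),\phi(t_2)+\ell)$ therefore contains an interval of good phases. By \eqref{eq:ratchet}, the absolutely continuous function $\phi$ cannot cross that interval upward during $[t_2,t_1]$. Hence $\phi(t_1)-\phi(t_2)\le\ell$. Substituting the definition of $\phi$ and multiplying by $\eta^{4m}$, we obtain
\begin{align}
v(t_1)&\ge\Big(\frac\eta{y(t_2)}\Big)^{4m}v(t_2)+\int_{t_2}^{t_1}\frac{\eta^{4m}\,dt}{y^{4m+5}}-c_m\eta^2\notag\\
&\ge v(t_2)+\frac{t_1-t_2}{2\eta^5}-C\eta^2.\label{eq:climb}
\end{align}
If $t_2$ were the left endpoint of $W$, then \eqref{eq:climb} would give $v(t_1)\ge-V+1/(2\eta)-C\eta^2>V$ for small $\eta$, which is impossible. Thus $v(t_2)=M'$ by continuity, and \eqref{eq:climb} gives $v(t_1)\ge M'-C\eta^2$. \done

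\subsection{Safety Enforcement in the Model-Free System}
We now carry the boundary condition into the interior. This is where the form of $B$ matters.

\begin{lem}
\label{lem:interior}
If statement (ii) holds, then $M\ge-Cy$.
\end{lem}

\emph{Proof:} Let $\rho=\min_ih_i(x)$ and $I=\{i\mid h_i(x)\le2\rho\}$. We first claim that there is a $\rho_0>0$ such that, if $\rho\le\rho_0$, some $\bar x\in\partial\cS$ satisfies
\begin{equation}
\label{eq:proj}
h_i(\bar x)=0\quad\forall i\in I,\qquad\|x-\bar x\|\le C\rho.
\end{equation}
By Assumption~\ref{as:h} and the inverse function theorem, each point of $\partial\cS$ has a bounded chart onto an open cube centered at the origin, with a Lipschitz inverse, in which the active constraints are coordinates. We shrink the chart so that the inactive constraints have a positive lower bound on it. Finitely many such charts cover $\partial\cS\cap\cK$. By compactness, if $\rho_0$ is small, then $x$ lies in one of them, and every $h_i$ with $i\in I$ is a coordinate of that chart. Setting these coordinates to zero gives $\bar x$.

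The function $\cH$ is Lipschitz in $\zeta$, uniformly for bounded $x$. By \eqref{eq:abound}, it therefore suffices to prove $\cH(x,\zeta')\ge-Cy$ for $\zeta'=\sum_{i\ge1}a_i\nabla h_i(x)$. Note that $a_i\le w_iy^2/\rho^2$. If $\rho>\rho_0$, then $\|\zeta'\|\le Cy^2$, and we are done. If $\rho\le\rho_0$, then for $i\notin I$,
\[
w_i\le e^{1/h_i-1/\rho}\le e^{-1/(2\rho)}\le2\rho.
\]
Dropping these indices from $\zeta'$ changes $\cH$ by at most $C\rho\,y^2/\rho^2$. By \eqref{eq:proj}, the same bound holds for replacing $x$ with $\bar x$ in $f$ and $\nabla h_i$. Since $y<\rho$, condition \eqref{eq:nagumo} yields
\[
\cH(x,\zeta')\ge\cH\Big(\bar x,\sum_{i\in I}a_i\nabla h_i(\bar x)\Big)-C\frac{y^2}\rho\ge-Cy.
\]
This proves the lemma. \done

We can now show that (ii) implies (iii) and (a). Suppose that a maximal solution in $\cS\times\R^2$ ends at a finite time $T$. By linear growth, $x$ stays in some ball $\cK$ on $[0,T)$. By Lemma~\ref{lem:bounds}, $y$ has a limit at $T$. If this limit were positive, the solution would stay in a compact subset of $\cS\times\R^2$ and could be continued. Hence $y\to0$.

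Since $J/\mu$ is bounded on $[0,T)$, it follows that $\min_ih_i\to0$. Thus \eqref{eq:input} is applied on a final interval, also in the setting of (a). Lemmas~\ref{lem:rate} and~\ref{lem:interior} give $\dot z\ge-Cy$ for all $t$ near $T$. Whenever $\dot z<0$ we have $y<z$, so
\begin{equation}
\dot z\ge-Cz
\end{equation}
near $T$. Therefore $z$ stays bounded away from zero, which contradicts $z\le(1+V)y\to0$.

\subsection{A Uniform Safety Margin}
Under the hypotheses of (b), take $\cK\supset\overline\cS$. Since $\sigma=0$, both $y$ and $M=\cH(x,\zeta)$ are functions of $x$ alone. Consider any sequence in $\cS$ along which $y\to0$. On a subsequence, $x\to\bar x\in\partial\cS$, $a_0\to0$, and $a_i\to\lambda_i$, with $\lambda_i=0$ whenever $h_i(\bar x)>0$. The smallest constraint has $w_i\ge1/p$ and $y/h_i\to1$, so $\lambda\ne0$. By strictness, $M$ has a positive limit on this subsequence. Hence $\liminf_{y\to0}M>0$.

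By Lemma~\ref{lem:rate}, there is then a $c>0$ such that $\dot z\ge c$ whenever $t\ge1$ and $y\le2c$. If $z\le c$ and $y>2c$, then $\dot z=(y-z)/y^7\ge c$ as well. So $z\le c$ implies $\dot z\ge c$ for $t\ge1$, and consequently $z\ge c$ for $t\ge2$. This proves (b) with $\underline h=c/(1+V)$.

\subsection{Necessity of the Boundary Condition}
If (iii) holds, then \eqref{eq:esc} defines a strategy in the sense of Definition~\ref{def:strategy}, so (i) holds. It remains to show that (i) implies (ii).

Suppose that \eqref{eq:nagumo} fails at $(\bar x,\lambda)$. Let $g=\sum_i\lambda_ih_i$ and $\bar\zeta=\nabla g(\bar x)$, so that $g(\bar x)=0$ and $\cH(\bar x,\bar\zeta)=-3c$ with $c>0$. Choose a ball $\cB_r(\bar x)$ on which
\[
|\nabla g(x)\cdot f(x,u,d)-\bar\zeta\cdot f(\bar x,u,d)|\le c\qquad\forall u,d.
\]
All trajectories from $\cB_{r/2}(\bar x)$ remain in this ball for some common time $T_0>0$. Pick $x_0\in\cS\cap\cB_{r/2}(\bar x)$ with $g(x_0)<cT_0$, and fix any strategy.

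Consider the measurable disturbances on intervals $[0,T)$, $0\le T\le\infty$, for which the response $u$ satisfies
\begin{equation}
\label{eq:adversary}
\bar\zeta\cdot f(\bar x,u(t),d(t))\le-2c\qquad\forall t\in[0,T).
\end{equation}
Ordered by extension, they have a maximal element by Zorn's lemma. If its $T$ were finite, then $u(T)$ would already be determined, and some $\bar d\in D$ would give $\bar\zeta\cdot f(\bar x,u(T),\bar d)\le-3c$. Continuing with $d\equiv\bar d$ would preserve \eqref{eq:adversary} for a positive time, because $u$ is right-continuous. Hence $T=\infty$.

This disturbance gives $\dot g\le-c$ on $[0,T_0]$. Therefore $g(x(T_0))<0$, and a constraint is violated. Thus (i) fails, and Theorem~\ref{thm:safety} is proved. \done

\section{Convergence Analysis}
\label{sec:convergence}
This section proves Theorems~\ref{thm:kkt} and~\ref{thm:global}. Assumption~\ref{as:auth} implies \eqref{eq:nagumo}, so all solutions of \eqref{eq:plant}, \eqref{eq:esc} are safe. We consider a solution that stays in a ball $\cK$, with $\sigma>0$.

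\subsection{Descent of the Modified Cost}
We use $Q=\log(\mu/z)$ as a Lyapunov function. Since $|z/y-1|\le Vy^6$ and $y<\mu$, there is a $\bar\mu>0$, independent of $\mu_0$, such that $\mu\le\bar\mu$ implies
\begin{equation}
\label{eq:close}
\Big|\frac zy-1\Big|\le\frac12,\quad|Q-\log\hat J|\le C\mu,\quad\Big|\frac vz-\frac vy\Big|\le C\mu.
\end{equation}
By \eqref{eq:coeff}, $\zeta=-(y/\hat J)\nabla\hat J$, and $\zeta$ is a nonnegative combination of $-\nabla J$ and the $\nabla h_i$. Thus $M/y\ge-\sigma+\nu\|\nabla\hat J\|/\hat J$. As $\dot Q=-\sigma-v/z$, Lemma~\ref{lem:rate} gives
\begin{equation}
\label{eq:descent}
\dot Q\le-\nu\frac{\|\nabla\hat J\|}{\hat J}+C\mu\qquad\text{if }t\ge\mu_0^4\text{ and }\mu(t)\le\bar\mu.
\end{equation}
The weight $\mu$ is integrable, and $Q$ is bounded below because $\hat J\ge1$. Hence $\hat J$ is bounded along the solution, and $\int_0^\infty\|\nabla\hat J\|\,dt<\infty$.

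\subsection{Characterization of Limit Points}
Let $x(t_k)\to\bar x$ with $t_k\to\infty$, and set $\epsilon_k^2=\int_{t_k}^\infty\|\nabla\hat J\|\,dt$, so that $\epsilon_k\to0$. There are times $t_k'\in[t_k,t_k+\epsilon_k]$ at which $\|\nabla\hat J\|\le\epsilon_k$, and $x(t_k')\to\bar x$ because $\dot x$ is bounded. We have
\[
\nabla\hat J=\nabla J-\sum_i\lambda_i\nabla h_i,\qquad\lambda_i=\mu w_i/h_i^2\ge0.
\]
Along $t_k'$, the multipliers of the constraints that are inactive at $\bar x$ tend to zero. The others are bounded, by the linear independence in Assumption~\ref{as:h}. Passing to a subsequence shows that $\bar x$ is a KKT point.

In the convex case, each $1/h_i$ is convex on $\cS$, and hence so are $B$ and $\hat J$. In this paragraph, $C$ may also depend on the solution. Let $x^*$ minimize $J$ over $\overline\cS$, let $J^*=J(x^*)$, and put $x'=(1-\sqrt\mu)x^*+\sqrt\mu\,x_0$. Then $h_i(x')\ge\sqrt\mu\,h_i(x_0)$, so $\hat J(x')\le J^*+C\sqrt\mu$. By convexity,
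\[
R\,\|\nabla\hat J(x)\|\ge\hat J(x)-J^*-C\sqrt\mu.
\]
Let $E=e^Q-J^*$. For large $t$, \eqref{eq:close} gives $|e^Q-\hat J|\le C\mu$ and $e^Q/\hat J\ge1/2$. Then \eqref{eq:descent} implies
\[
\dot E\le-\frac\nu2\|\nabla\hat J\|+C\mu\le-\frac\nu{2R}E+Ce^{-\sigma t/2}.
\]
Since $0\le J-J^*\le E+C\mu$, the stated rate follows. This proves Theorem~\ref{thm:kkt}. \done

\subsection{Global Convergence}
Under the hypotheses of Theorem~\ref{thm:global}, step 1 is safe by Theorem~\ref{thm:safety}. Steps 2 and 3 run only while $\min_ih_i>1/k$, and each round lasts at least two time units. The solution is therefore defined and safe for all time.

If some round $k$ never ends, Theorem~\ref{thm:kkt} shows that every limit point is a KKT point with $\min_ih_i\ge1/k$. Such a point is critical for $J$, so $x(t)\to x^*$. It remains to show that each round with large $k$ is the last one with conditional probability at least a fixed positive number.

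\paragraph{Capture in step 3} Choose closed balls $\cB_{r'}\subset\cB_r\subset\cS$ centered at $x^*$ with $\max_{\cB_{r'}}J<\min_{\partial\cB_r}J$. Suppose that step 3 starts in $\cB_{r'/2}$ and that $k$ is large. The state remains in $\cB_{r'}$, where $B$ is bounded, for the first $k^{-4}$ time units. After that, \eqref{eq:close} and \eqref{eq:descent} give
\[
\log J(x(t))\le\max_{\cB_{r'}}\log J+C/k<\min_{\partial\cB_r}\log J,
\]
since $C$ is independent of $\mu_0=1/k$. The state thus stays in $\cB_r$, where $\min_ih_i>1/k$, and the round never ends.

\paragraph{Arrival in step 2} Transversality and the authority condition make \eqref{eq:nagumo} strict. By Theorem~\ref{thm:safety}(b), step 1 ends in a fixed compact set $\cK_0\subset\cS$. Cover $\cK_0$ by finitely many closed balls in $\cS$, and join their centers to $x^*$ by polygonal paths in $\cS$. Every point of $\cK_0$ is then joined to $x^*$ by a path of length at most some $\Lambda$ within a fixed compact set $\cK_1\subset\cS$. Choose $\beta\in(0,r'/2]$ such that the closed $\beta$-neighborhood $\cK_2$ of $\cK_1$ lies in $\cS$.

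Let $\xi(t)$ follow the path from the initial state of step 2 at speed $\nu/2$, and then rest at $x^*$. At time $j/N$ of this step, let $e_j=\xi-x$. Call the next input $u$ \emph{favorable} if $\min_de_j\cdot f(x,u,d)\ge\frac78\nu\|e_j\|$. By the authority condition and Lipschitz continuity in $u$, this event has conditional probability at least some fixed $q>0$. For large $N$, a favorable input gives $e_j\cdot\dot x\ge\frac34\nu\|e_j\|$ throughout its interval, and so
\[
\|e_{j+1}\|^2\le\|e_j\|^2-\frac\nu{2N}\|e_j\|+\frac C{N^2}.
\]
Thus $\|e_j\|$ can increase only if it is below $2C/(\nu N)$. Also, $e_0=0$ and $\xi-x$ changes by $\mathcal O(1/N)$ on each interval. Hence $\|\xi-x\|\le C'/N$, for a fixed $C'$, as long as all inputs are favorable.

Fix one large $N\ge\max\{2\Lambda/\nu,\,C'/\beta\}$. Step 2 then lasts $N$ time units. With probability at least $2^{-N}q^{N^2}$, it stays in $\cK_2$ and ends in $\cB_{r'/2}$. For large $k$ we have $\min_ih_i>1/k$ on $\cK_2$, so the step is not interrupted, and capture follows. The number of rounds therefore has a geometric tail, which proves Theorem~\ref{thm:global}. \done

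\section{Examples}
The following examples are analytical. They illustrate the scope of Theorem~\ref{thm:safety}, the choice of barrier, and the limit of what a model-free design can achieve.

\subsection{Plants with No Spare Authority}
Every driftless plant $\dot x=G(x)u$ satisfies \eqref{eq:nagumo}, as $u=0$ shows. For a unicycle whose heading is tangent to a wall, the condition holds with equality.

Equality also arises for a constraint $h$ of relative degree two in both $u$ and $d$. If $\dot h$ is measured, one may use $h_1=h$ and $h_2=\dot h+h$. On $\{h_1=0\}$ we have $\dot h_1=h_2\ge0$, with equality at the corner for every input. Under Assumptions~\ref{as:plant} and~\ref{as:h}, the ESC is then safe if and only if, at each boundary point with $h_2=0$, some input guarantees $\dot h_2\ge0$.

\subsection{The Logarithmic Barrier at a Corner}
Let $a=(1+u)/2\in[0,1]$, and consider
\[
\dot x_1=-(1-a)x_2,\qquad\dot x_2=-a,\qquad h_1=x_1,\quad h_2=x_2.
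\]
Condition \eqref{eq:nagumo} holds, with $a=0$ where $x_2=0$ and with $a=1$ on the rest of the boundary. Hence \eqref{eq:esc} is safe.

The LBF $-\log x_1-\log x_2$ has the derivative $(1-a)x_2/x_1+a/x_2$. This is minimized by $a=0$ if $x_1>x_2^2$, and by $a=1$ if $x_1<x_2^2$. Both choices bring the state to the parabola $x_1=x_2^2$ in finite time. The state then slides along it with $a=1/3$ and reaches the origin in finite time. Steepest descent of the LBF therefore fails from every safe initial state, even with a perfect model.

\subsection{A Single Initial State}
Statements (i) and (iii) both concern all safe initial states. No model-free controller can match full information one initial state at a time. Let $\dot x_1=1$, $\dot x_2=u$, $x_0=0$, and let the constraint be one of
\[
h^\pm(x)=1+\chi(x_1)(\pm2x_2-4).
\]
Here $\chi:\R\to[0,1]$ is smooth, vanishes for $x_1\le7/4$, and equals one for $x_1\ge2$. Both problems satisfy Assumptions~\ref{as:plant} and~\ref{as:h}, and the input $u\equiv\pm1$ keeps $h^\pm\ge1/2$.

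A deterministic causal controller that does not know the sign produces the same trajectory in both problems until $t=7/4$. If $x_2(7/4)\le0$, then $h^+(x(2))\le-5/2$ in the first problem. Otherwise, $h^-(x(2))\le-5/2$ in the second.

\section{Conclusion}
For Lipschitz plants of linear growth and smooth transversal constraints, one ESC law keeps the safe set invariant exactly when a full-information controller can. The law needs neither tuning nor a redesign for each platform, because its phase locking reproduces the best model-based rate to second order in the safety margin. With sufficient control authority, the same mechanism drives bounded trajectories to the KKT set without the offset of a fixed barrier. The analysis assumes exact, delay-free measurements and unlimited input bandwidth, and the exponents in \eqref{eq:esc} were chosen for a short proof. How much safety margin must be given up under noise, delay, or a bounded dither rate is not addressed here.

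\appendices
\section{Proof of Lemma~\ref{lem:dither}}
Let $k\in\mathbb Z^m\setminus\{0\}$. Since $X^m-2$ is irreducible over $\mathbb Q$, the number $k\cdot\omega$ is a nonzero algebraic integer of $\mathbb Q(2^{1/m})$. The product of its $m$ conjugates is a nonzero integer, and each conjugate has modulus at most $2\|k\|_1$. Hence $|k\cdot\omega|\ge(2\|k\|_1)^{1-m}$.

Choose $\alpha\in\R^m$ with $\sin(2\pi\alpha_j)=u_j^*$. Fix a smooth $\psi\ge0$ with integral one, supported in the open ball of radius $1/(2\pi)$ about the origin. Let $F$ be the $\mathbb Z^m$-periodization of $\delta^{-m}\psi((\cdot-\alpha)/\delta)$. Then $F(\omega\phi)>0$ implies $\|s(\phi)-u^*\|<\delta$.

The Fourier coefficients of $F$ satisfy $F_0=1$ and $|F_k|\le C(1+\delta\|k\|_1)^{-2m}$, where $C$ now depends only on $m$. The mean of $F(\omega\phi)$ over any interval of length $\ell$ is therefore at least
\begin{align*}
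1-\sum_{k\ne0}\frac{|F_k|}{\pi\ell\,|k\cdot\omega|}
&\ge1-\frac C\ell\sum_{r=1}^\infty\frac{r^{2m-2}}{(1+\delta r)^{2m}}\\
&\ge1-\frac{C\delta^{1-2m}}\ell.
\end{align*}
This is positive for $\ell=c_m\delta^{1-2m}$ with $c_m$ large enough. \done

\end{document}
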